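# A normal form for identification, testing and inference on sustained separable effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separable effects of sustained treatments are currently identified by censoring non-adherers and assuming that adherence is unconfounded and that each variable responds to one treatment component. We determine what the data imply without these restrictions. We study finite-state longitudinal models in which each covariate and event depends on past treatment through its own, arbitrary encoding. Unmeasured common causes, treatment supports and censoring are also arbitrary, and each treatment may depend freely on earlier ones. Our main result is a normal form. There are explicit coordinates $(\alpha,\beta)$, ranging over an open set, such that every interventional probability is a polynomial in $(\alpha,\beta)$ and the observed law is equivalent to $\alpha$. This gives all equality constraints on the observed law, the exact set of laws at which any given effect is identified, and efficient estimators. For the risk under a treatment strategy, identification is decided by a two-player game. The known conditions, in graphical form, are necessary once non-adherers are censored. When non-adherers are retained, a separable effect can be identified although both conditions fail.

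*Keywords:* separable effects, sustained treatments, adherence, unmeasured confounding, equality constraints.

## 1. Introduction

Many drugs are taken for years and have both a wanted and an unwanted action. In the Systolic Blood Pressure Intervention Trial (SPRINT), intensive therapy lowered mortality but was accompanied by more acute kidney injury [1]. A separable effect [2, 3] asks what would happen under a modified drug that keeps only one of the two actions. González-Pérez, Wanis, Sarvet and Stensrud [4] extended these effects to sustained use. They encode treatment by the baseline assignment and a sequence of adherence indicators, and obtain a g-formula that uses each individual up to the first deviation. Their main conditions are that adherence is unconfounded given the measured past, and that each covariate and event responds to only one component.

That work raises three questions. The first is which conditions are needed, and whether the answer changes when non-adherers are retained. This includes the identification of interventions on the components of several treatments, a problem posed in [5, Sec. 3.5(a)] and taken up as a conjecture in [4, App. E.1]. The second comes from the suggestion in [4] that re-encoding treatment could lead to new results: what can be identified if every encoding is allowed? The third is what the assumptions imply for the observed law. This must be known before one can test them fully or show that an estimator is efficient.

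For a single causal graph with a positive law, there are complete theories of identification [6, 7, 8], path-specific effects [9] and equality constraints [10, 11, 12]. But an assumption such as "the outcome depends only on cumulative dose" is not graphical, and positivity fails because the components are always taken together. For context-specific restrictions, Tikka et al. [13] gave a sound calculus and proved NP-hardness. Mokhtarian et al. [14] gave a complete algorithm when the context variables have no parents. Sufficient conditions are available for a confounded selection variable [15] and for context-specific single-world graphs [16]. Chen and Darwiche [17] studied identification under constraints, including a fixed observed law, and gave a sound method. To our knowledge, the published results neither give necessary and sufficient conditions for confounded time-varying contexts nor describe the corresponding observed-data model.

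We answer the three questions with one theorem, which splits the causal model into coordinates that the data determine and coordinates that the data leave locally free. Sections 2 and 3 introduce the model and the estimands. Section 4 states the normal form. Section 5 derives the identification results, and Section 6 gives an efficient estimator and a specification test. In Section 7 we give an example in which a separable effect is identified but the total effect is not. Proofs are in Appendix A.

## 2. Observed data structure and notation

Each of $n$ i.i.d. individuals has variables $V_1,\dots,V_N$, listed in temporal order. Each state space is finite and has at least two elements. There are three kinds of variables.

- **Treatment variables** $A_1,A_2,\dots$ are the doses and the censoring indicators.
- **Tracked variables** may affect everything that follows them. They include the indicators of the event of interest and of the competing event. In [4], all covariates can be taken to be tracked.
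- **Auxiliary variables** are covariates on which exclusion restrictions may be placed.

A *history* is a sequence $(v_1,\dots,v_i)$. Its *context* is the subsequence of treatment and tracked values. A known stopping rule, which depends only on the context, ends follow-up, for example after an event or loss to follow-up. Artificial censoring is the rule that also stops at the first deviation from the assigned treatment.

The *encoding* for $V_i$ is a known map that sends the context before $V_i$ to a *mechanism* for $V_i$. Contexts with the same mechanism generate $V_i$ in the same way, as in a staged tree [18]. Each mechanism $m$ has three known attributes: a support $S_m$, a set $\mathrm{pa}(m)$ of earlier auxiliary variables, and a subset $U_m$ of a finite list of unmeasured variables.

The support is the whole state space unless $V_i$ is a treatment variable. If $S_m$ is a single point, we take $\mathrm{pa}(m)$ and $U_m$ to be empty. We write $x_m$ for the value of the variable generated by $m$. A mechanism inherits the kind and the temporal position of its variable.

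**Assumption 1 (Recall).** Two contexts with the same mechanism for $V_i$ have the same tracked values. If $V_i$ is a treatment variable, the two contexts are equal.

Thus we do not restrict how treatment depends on past treatment. The dependence of every other variable on past treatment can be restricted in any way. The assumption is an analogue of perfect recall in game theory [19].

A *model* consists of mutually independent unmeasured variables, on arbitrary probability spaces, and probability kernels $p_m(x_m\mid x_{\mathrm{pa}(m)},U_m)$ on $S_m$, subject to the following condition.

**Assumption 2 (Positivity within supports).** Each $p_m$ is bounded away from zero on $S_m$.

Both assumptions hold throughout, except where stated. A history $h$ is *observable* if its values lie in their supports and follow-up has not stopped before its last entry. If $E(h)$ is the set of mechanisms that it uses, its probability is
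$$
P(h)=\mathbb E\prod_{m\in E(h)}p_m(h_m\mid h_{\mathrm{pa}(m)},U_m). \tag{1}
$$
Let $\Omega$ be the set of observable histories that run to the end of follow-up. The observed law $P$ is a positive vector indexed by $\Omega$. We write $\mathcal P$ for the set of observed laws of all models.

## 3. Treatment decomposition and separable effects

A dose is a pair of binary components $A_k=(A_{Y,k},A_{D,k})$. In a two-arm trial its support is $\{(0,0),(1,1)\}$, and we abbreviate these values to $0$ and $1$. Encodings are defined on all contexts, including those in which the components differ.

The two encodings of [4] are special cases. In a treatment-centered graph, a mechanism is indexed by the tracked past and a subset of the components. In a strategy-centered graph, it is indexed by the tracked past and a subset of $Z_Y=A_{Y,1}$, $Z_D=A_{D,1}$ and the adherence indicators. Other choices include cumulative doses, time since discontinuation and adherence to a dynamic protocol. Since $U_m$ depends on $m$, confounding may be present in some contexts and absent in others.

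A *strategy* $g$ sets each treatment variable to a function of the earlier tracked values. The value may lie outside the support. Under $g$, a history $h$ has probability (1) with $E(h)$ replaced by its subset $M(h)$ of non-treatment mechanisms. This is the g-formula [20] with the unmeasured variables included, and it requires no cross-world independence.

When discussing risks, we take $V_N$ to be the last indicator of the event of interest. We suppose that $g$ eliminates censoring, so that every history under $g$ that has not ended can be continued to $V_N$. The *risk* $\nu_g$ is the probability under $g$ that follow-up ends with the event of interest. We write $\nu(z_Y,z_D)$ when every dose is set to $(z_Y,z_D)$. The sustained separable effects of [4] contrast $\nu(1,z_D)$ with $\nu(0,z_D)$, or $\nu(z_Y,1)$ with $\nu(z_Y,0)$.

## 4. The normal form

Let $F$ be a set of mechanisms of distinct variables. An *argument* $x$ of $F$ gives a value in $S_m$ to the variable of each $m\in F$, and a value to every other variable in $\bigcup_{m\in F}\mathrm{pa}(m)$. It need not come from a history. Define the *factor*
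$$
Q_F(x)=\mathbb E\prod_{m\in F}p_m(x_m\mid x_{\mathrm{pa}(m)},U_m),\qquad Q_\emptyset=1 .
$$
We keep the letter $x$ when an argument is restricted to a subset of $F$.

Mechanisms $m$ and $m'$ are *adjacent* if $U_m\cap U_{m'}\neq\emptyset$. Connectedness refers to this relation, and connected sets are nonempty. A member of $F$ is *sterile* if its variable lies in no $\mathrm{pa}(m')$ with $m'\in F$. In particular, treatment and tracked members are always sterile. The definitions give
$$
\sum_{x_m}Q_F(x)=Q_{F\setminus m}(x)\quad(m\text{ sterile}),\qquad Q_F(x)=\prod_{F'}Q_{F'}(x), \tag{2}
$$
where the product runs over the connected components of $F$.

**Definition 1 (Reachability).** The *reachable* pairs $(F,x)$ form the smallest class that satisfies these rules.

- **(R0)** $(E(h),h)$ is reachable for each observable history $h$.
- **(R1)** If $m$ is sterile in $F$, and $(F,x)$ is reachable for every $x_m\in S_m$ with the other entries fixed, then $(F\setminus m,x)$ is reachable.
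- **(R2)** If $(F,x)$ is reachable and $F'$ is a union of connected components of $F$, then $(F',x)$ is reachable.

Rules (R1) and (R2) are the operations of Tian and Pearl [6], applied to individual mechanisms and values. Let $\mathcal R(F)$ be the set of reachable arguments of $F$. We call $F$ reachable if $\mathcal R(F)\ne\emptyset$.

**Definition 2 (Coordinates).** For each connected $F$ and each sterile $m\in F$, fix a *reference value* in $S_m$. Whenever possible, choose a value that $x_m$ does not take in $\mathcal R(F)$. An argument is *basic* if no sterile member has its reference value. The *coordinates* are the numbers $Q_F(x)$ with $F$ connected and $x$ basic. Those with $(F,x)$ reachable form the vector $\alpha\in\mathbb R^d$. The others form the vector $\beta$.

**Theorem 1 (Normal form).**

*(a) Every factor is a polynomial in $(\alpha,\beta)$. The observed law is a polynomial function of $\alpha$ alone, $P=\Pi(\alpha)$. Conversely, $\alpha=\rho(P)$ for a rational map $\rho$ that is defined at every positive vector.*

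*(b) The set of values of $(\alpha,\beta)$ over all models is open in Euclidean space.*

*(c) The set $\mathcal P$ is a smooth manifold of dimension $d$. It is relatively open in*
$$
\mathcal N=\{P>0:\ P=\Pi(\rho(P))\},
$$
*and every polynomial that vanishes on $\mathcal P$ vanishes on $\mathcal N$.*

See Appendices A.1 and A.2 for the proof, which constructs $\Pi$ and $\rho$ by finite recursions. By parts (a) and (b), the data determine $\alpha$, and $\beta$ can be moved in any direction from any model without changing the observed law. By part (c), the equations $P=\Pi(\rho(P))$ contain all equality constraints.

Suppose that all variables are auxiliary. The model is then an ordinary graph with hidden variables, $\alpha$ is the parametrization of Evans and Richardson [11], and part (c) recovers the theorem of Evans [10]. The use of connected sets as coordinates goes back to Drton and Richardson [21]. Our perturbation argument is related to the one in [10] and to the parity constructions in [7], but it applies at every model.

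## 5. Identification

### 5.1. Arbitrary estimands at a given law

An *estimand* is a ratio $\psi=f/f_0$ of polynomials in the factors, where $f_0\neq0$ in every model. Examples are risks, their differences and ratios, and counterfactual probabilities conditional on survival. We say that $\psi$ is *identified at $P$* if it has the same value in all models with observed law $P$. It is *identified* if this holds at every $P\in\mathcal P$.

By Theorem 1, we may write $f$ and $f_0$ as polynomials in $(\alpha,\beta)$. Expand the entries of $f_0\nabla_\beta f-f\nabla_\beta f_0$ in powers of $\beta$, and let $\kappa_1(\alpha),\kappa_2(\alpha),\dots$ be the finitely many coefficients.

**Theorem 2.** *The estimand $\psi$ is identified at $P\in\mathcal P$ if and only if $\kappa_j(\rho(P))=0$ for all $j$. Otherwise, the values of $\psi$ compatible with $P$ contain an open interval. In particular, $\psi$ is identified either on all of $\mathcal P$ or only on a relatively closed subset of measure zero.*

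This solves the fixed-law problem of [17] for our class of models. It also shows that a failure of identification is never confined to exceptional laws.

### 5.2. A game for the risk under a strategy

For risks, the polynomial calculation can be avoided. Let $b$ be a sequence of tracked values that, under $g$, leads up to $V_N$. It determines the mechanisms of all $N$ variables. Let $M(b)$ be the set of the non-treatment ones. Obtain $M^\circ(b)$ from $M(b)$ by repeatedly deleting sterile auxiliary members. The connected components of the sets $M^\circ(b)$ are the *districts* of $g$.

Fix a district $G$, and let $V_\ell$ be the variable of its last member. Let $A_1,\dots,A_J$ be the treatment variables before $V_\ell$. A *plan* is an observable context $c$ before $V_\ell$ at which follow-up continues, and whose set $E(c)$ of mechanisms for $V_1,\dots,V_\ell$ contains $G$. All plans have the same tracked values, by Assumption 1. A plan is therefore a sequence of available treatments that gives $G$ the same mechanisms as $g$ does.

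For $F\supseteq G$, the *hull* $H(F)$ is the largest connected set between $G$ and $F$ in which no auxiliary member outside $G$ is sterile. It exists because $G$ is such a set and such sets are closed under union. Without auxiliary variables, it is the connected component of $F$ that contains $G$.

Let $\mu_k(c)$ be the mechanism of $A_k$ under a plan $c$, and put
$$
H_k(c)=H\big(E(c)\setminus\{\mu_{k+1}(c),\dots,\mu_J(c)\}\big),\qquad k=0,\dots,J.
$$

In the game, an investigator starts with a plan such that $H_0(c)=G$. At each successive $k$ with $\mu_k(c)\in H_k(c)$, nature chooses the value of $A_k$. The investigator must then revise the rest of the plan without changing $H_k$. The next definition states this by backward induction.

**Definition 3 (Winning).** Let $\mathcal W_J$ be the set of all plans. A plan $c\in\mathcal W_k$ belongs to $\mathcal W_{k-1}$ if either

- $\mu_k(c)\notin H_k(c)$, or
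- for each $a\in S_{\mu_k(c)}$, some $c'\in\mathcal W_k$ has $A_k=a$ and $H_k(c')=H_k(c)$.

The investigator *wins* for $G$ if some $c\in\mathcal W_0$ has $H_0(c)=G$.

**Theorem 3.** *For any strategy $g$, the following are equivalent.*

*(i) The risk $\nu_g$ is identified.*

*(ii) The joint law of the tracked variables under $g$ is identified.*

*(iii) Every district of $g$ is reachable.*

*(iv) The investigator wins for every district of $g$.*

See Appendices A.3 and A.4 for the proof. It turns a win into a derivation by (R0)–(R2), and hence into an identification formula.

### 5.3. Treatment-centered graphs and artificial censoring

Call a two-arm specification *graphical* if it has these properties. Each variable has fixed sets of auxiliary and unmeasured parents. Each non-treatment mechanism is indexed by the tracked past and a fixed set of parent components. Doses and censoring indicators always have both values $0$ and $1$ in their support. Districts and hulls can then be read as sets of variables that do not depend on $b$ or $c$.

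**Corollary 1.** *Consider a graphical specification in which follow-up stops only at an event or loss to follow-up. Let $g$ set the doses to arbitrary fixed values $(a_{Y,k},a_{D,k})$. Then $\nu_g$ is identified if and only if each district $G$ satisfies the following conditions.*

*(i) No dose with $a_{Y,k}\ne a_{D,k}$ has both components among the parents of $G$.*

*(ii) Whenever $A_k\in H_k$, it is a dose, and neither of its components is a parent of a non-treatment member of $H_k$.*

This answers the question from [5] for graphs that satisfy Assumption 1. Condition (i) is a version of the recanting district criterion [9], and (ii) is a version of the hedge criterion [7].

Condition (i) allows the two components to act on one district at different times. For example, an unconfounded outcome may have parents $A_{D,1}$ and $A_{Y,2}$. The strategy-centered graph of [4, Algorithm 1] then has arrows from both $Z_D$ and $Z_Y$ into the outcome, and loses the information that identifies $\nu(0,1)$.

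**Corollary 2.** *Consider a graphical specification without auxiliary variables, in which the baseline dose $A_1$ has no unmeasured parents and non-adherers are artificially censored. For $z_Y\ne z_D$, the risk $\nu(z_Y,z_D)$ is identified if and only if each district $G$ satisfies the following conditions.*

*(i) The parents of $G$ do not include both a $Y$-component and a $D$-component.*

*(ii) No treatment variable before the last member of $G$ is adjacent to a member of $G$.*

*In that case, assign $G$ to arm $z_Y$ if it has a $Y$-component as a parent, and to arm $z_D$ otherwise. The counterfactual law is the product of the conditional laws of the tracked variables given their past, each taken among adherent, uncensored individuals in the arm of its district.*

These are graphical forms of the dismissible component and exchangeability conditions of [4], and the product has the form of the g-formula in [4, Theorem 1]. Within this class of graphs, that result cannot be improved using artificially censored data.

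The conditions in both corollaries can be checked in polynomial time. For general encodings, the alternation in the game reflects the true difficulty of the problem.

**Proposition 1.** *If the specification and the strategy are given by Boolean circuits, deciding whether $\nu_g$ is identified is PSPACE-complete. This holds even for $\nu(0,1)$ in a two-arm trial with one unmeasured variable and no covariates.*

## 6. Estimation and testing

Let $\psi=\psi(\alpha)$ be an identified estimand, and let $\widehat P_n$ be the empirical law. Write $\dot\Pi$ for the Jacobian of $\Pi$. Put $\Lambda=\operatorname{diag}(\Pi)$ and $\mathcal I=\dot\Pi^\top\Lambda^{-1}\dot\Pi$. Starting from $\tilde\alpha=\rho(\widehat P_n)$, define the one-step estimator
$$
\widehat\alpha=\tilde\alpha+\mathcal I^{-1}\dot\Pi^\top\Lambda^{-1}\{\widehat P_n-\Pi(\tilde\alpha)\},
$$
with all matrices evaluated at $\tilde\alpha$. It is well defined with probability tending to one.

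**Theorem 4.** *At every $P\in\mathcal P$, the estimator $\psi(\widehat\alpha)$ is regular and asymptotically normal with variance $\nabla\psi^\top\mathcal I^{-1}\nabla\psi$. This variance is the efficiency bound in $\mathcal P$. Moreover,*
$$
n\sum_{h\in\Omega}\frac{\{\widehat P_n(h)-\Pi_h(\widehat\alpha)\}^2}{\Pi_h(\widehat\alpha)}\ \xrightarrow{\ \mathcal L\ }\ \chi^2_{|\Omega|-1-d}.
$$

The likelihood theory is classical [22]. Theorem 1 is what makes it applicable: the observed model is regular at every point, although the unmeasured variables are unrestricted.

## 7. Example: a therapeutic window

Consider three doses followed by a binary outcome $Y$. Suppose that the $D$-component acts once it has been taken twice, and the $Y$-component acts only if it is taken three times. The mechanism of $Y$ is then indexed by
$$
(e_Y,e_D)=\Big(I\big(\textstyle\sum_kA_{Y,k}=3\big),\ I\big(\sum_kA_{D,k}\ge2\big)\Big).
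$$
An unmeasured variable affects $A_2$ and $Y$. The doses $A_1$ and $A_3$ are unconfounded. Both main conditions of [4] fail, and neither of the two graphs of [4] identifies $\nu(0,1)$.

For this target, the plans are the sequences with exactly two doses. The investigator chooses $A_1=1$, nature chooses $A_2$, and the investigator answers with $A_3=1-A_2$. Hence
$$
\nu(0,1)=\sum_{a}P(A_2=a\mid A_1=1)\,P(Y=1\mid A_1=1,A_2=a,A_3=1-a).
$$
Every outcome in this formula comes from a non-adherer. The useful encoding is $I(A_3=1-A_2)$, which records adherence to a compensating strategy that differs from the strategy of interest.

The choice $A_1=A_3=0$ identifies $\nu(0,0)$ in the same way. The effect $\nu(0,1)-\nu(0,0)$ of the modified drug is therefore identified. In contrast, $\nu(1,1)$ can be taken as a coordinate of $\beta$. The sustained effect of the original drug is thus identified at no law in $\mathcal P$. Timing matters as well: if $A_3$ is confounded instead of $A_2$, nature moves last and $\nu(0,1)$ is not identified.

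In the original example, $\alpha$ has seven coordinates for single doses, two for single outcome mechanisms, and five for pairs of mechanisms of $A_2$ and $Y$. Thus $d=14$, while $|\Omega|-1=15$. The only equality constraint is that $Y$ is independent of $A_3$ given $A_1=A_2=0$.

## 8. Discussion

Theorem 1 reduces identification, equality constraints and efficiency to one list of coordinates. The encodings, the design and the censoring rule determine which of those coordinates are reachable.

Assumption 1 cannot simply be dropped. Let $A_1\in\{0,1,2\}$ be randomized, and let binary $A_2$, $A_3$ and $Y$ share an unmeasured variable $U$. Let $A_2$ have success probability $p(U)$ in arms 0 and 1, and be held fixed in arm 2. Let $A_3$ have success probability $q(U)$ in arms 0 and 2, and be held fixed in arm 1. Suppose that $Y$ uses a mechanism $m^*$ exactly when $A_2=A_3$ in arm 0, when $A_2=1$ in arm 1, and when $A_3=1$ in arm 2. Rule (R1) never removes a confounded treatment from a set that contains $m^*$, so $\{m^*\}$ is not reachable. Yet $Q_{\{m^*\}}$ is identified, because $p+q-pq+(1-p)(1-q)=1$.

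The results have three further limits. State spaces are finite. The dimension $d$ can grow exponentially with follow-up, so a study as long as the SPRINT would need additional modelling. Finally, we do not describe the boundary of the open set in Theorem 1(b), which governs inequality constraints and sharp bounds. Assumption 2 keeps the model away from that boundary, although the identification formulas themselves need only $P>0$ on $\Omega$.

## Appendix A. Proofs of the results in the main text

### A.1. Two lemmas

Write $F_{\le m}$ for the members of $F$ up to and including $m$, and $F_{<m}$ for those before $m$.

**Lemma 1.** *Let $(F,x)$ be reachable and let $m\in F$.*

*(a) The pair $(F,x)$ is a restriction of $(E(h),h)$ for some observable $h$.*

*(b) The pair $(F_{\le m},x')$ is reachable whenever $x'$ agrees with $x$ on the treatment and tracked members of $F_{<m}$.*

*(c) The factor $Q_{F_{\le m}}(x)$ is obtained from $P$ by a fixed sequence of additions, multiplications and divisions.*

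*(d) The set $\mathcal R(F)$ is a Cartesian product.*

*Proof.* We prove (a)–(c) by induction on the derivation. All three hold for (R0), since mechanisms, supports and stopping depend only on the context. Part (a) is preserved because each conclusion is a restriction of a premise.

Suppose that $F=F'\setminus m_0$ is obtained by (R1). If $m_0$ comes after $m$, then $F_{\le m}=F'_{\le m}$ and the hypothesis applies directly. Otherwise $m_0$ is sterile in $F'_{\le m}$. Extend $x'$ by each possible value of $x_{m_0}$, with any additional auxiliary entries held fixed. Each extension is reachable by the hypothesis, so (R1) gives (b). Summing over $x_{m_0}$ gives (c).

Suppose that $F\subseteq F'$ is obtained by (R2). Then $F_{\le m}$ is a union of connected components of $F'_{\le m}$. Extend $x'$ using the values in the premise and apply (R2) to obtain (b). By (2), for every $m\in F$,
$$
\frac{Q_{F_{\le m}}(x)}{Q_{F_{<m}}(x)}=\frac{Q_{F'_{\le m}}(x)}{Q_{F'_{<m}}(x)}. \tag{3}
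$$
Multiplying these ratios gives (c).

For (d), apply (b) to the last member of $F$. Its entry and all auxiliary entries can be changed freely within $\mathcal R(F)$. By (a) and Assumption 1, the last member determines all earlier tracked entries, and the last treatment member determines all earlier treatment entries. At most one entry remains, namely that of the last treatment member. Whatever set of values it takes, $\mathcal R(F)$ is a product. $\square$

In particular, let $F$ be a reachable set without treatment members. Then $\mathcal R(F)$ contains the argument given by any history that uses $F$, observable or not.

**Lemma 2.** *Let $F$ be connected, let $x^\circ$ be an argument of $F$, and choose $r_m\in S_m\setminus\{x^\circ_m\}$ for each $m\in F$. Put*
$$
\delta_m(x)=\{I(x_m=x_m^\circ)-I(x_m=r_m)\}\,I(x_{\mathrm{pa}(m)}=x^\circ_{\mathrm{pa}(m)}),\qquad \Delta=\prod_{m\in F}\delta_m .
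$$
*Take any model, and let $|t|^{1/N}$ be smaller than the lower bound of its kernels. Then there is a model whose kernels differ from the given ones by at most $|t|^{1/N}$, and whose factors are*
$$
Q^{\rm new}_{F'}=\begin{cases}Q_{F'}+t\,\Delta\,Q_{F'\setminus F},&F\subseteq F',\\ Q_{F'},&\text{otherwise.}\end{cases} \tag{4}
$$

*Proof.* Choose a spanning tree of $F$. For each edge $e$, append a new independent uniform sign $\varepsilon_e$ to an unmeasured variable shared by its two ends. Choose numbers $\eta_m$ with $|\eta_m|=|t|^{1/|F|}$ and $\prod_{m\in F}\eta_m=t$. For $m\in F$, replace $p_m$ by
$$
p_m+\eta_m\,\delta_m\prod_{e\ni m}\varepsilon_e .
$$
This is a kernel bounded away from zero, because $\delta_m$ sums to zero over $x_m$ and $|\eta_m\delta_m|\le|t|^{1/N}$.

Expand the product that defines $Q^{\rm new}_{F'}$, and average over the signs. Consider a term that uses the perturbations of a nonempty proper subset of $F$. Some tree edge has exactly one end in that subset, so the term has mean zero. In the term that uses all of $F$, each sign occurs twice. This gives (4). $\square$

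### A.2. Proofs of Theorems 1 and 2

*Proof of Theorem 1(a).* We use induction on $|F|$, and then on the number of sterile members that have their reference value.

If $F$ is disconnected, factor $Q_F$ by (2). If $(F,x)$ is reachable, so are the resulting pairs, by (R2). If $F$ is connected and $x$ is basic, then $Q_F(x)$ is a coordinate. Otherwise, some sterile $m$ has its reference value $r$, and
$$
Q_F(x)=Q_{F\setminus m}(x)-\sum_{a\in S_m\setminus\{r\}}Q_F(x^a), \tag{5}
$$
where $x^a$ is $x$ with $x_m$ changed to $a$. Hence every factor is a polynomial in the coordinates.

Suppose that $(F,x)$ in (5) is reachable. Then $r$ occurs in $\mathcal R(F)$. By the choice of reference values, every element of $S_m$ occurs in $\mathcal R(F)$. By Lemma 1(d), every $(F,x^a)$ is reachable, and by (R1) so is $(F\setminus m,x)$. Thus the recursion for a reachable factor uses only $\alpha$. Applying it to $P(h)=Q_{E(h)}(h)$ defines $\Pi$. Lemma 1(c) defines $\rho$. Since $\rho$ involves no subtraction, it is defined at every positive vector.

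*Proof of Theorem 1(b).* Let $Q_F(x^\circ)$ be a coordinate. Apply Lemma 2, taking $r_m$ to be the reference value when $m$ is sterile. The other members are auxiliary, so some choice of $r_m$ exists for them too.

On basic arguments, $\Delta$ is the indicator of $x^\circ$. Indeed, no sterile entry equals $r_m$, and every other entry is forced to agree with $x^\circ$ by a parent indicator. By (4), the perturbation adds $t$ to this coordinate. The only other coordinates that change belong to strict supersets of $F$, and each changes by at most $|t|$.

Let there be $s$ coordinates, listed by increasing $|F|$. Prescribe new values within $\epsilon$ of the current ones, and correct the coordinates in order by these perturbations. A correction never disturbs an earlier coordinate. Its size satisfies $|t_j|\le\epsilon+\sum_{i<j}|t_i|$, so $|t_j|\le2^{s}\epsilon$. The kernels move by at most $s(2^s\epsilon)^{1/N}$ in total. For small $\epsilon$, every step is therefore allowed, and the prescribed values are attained. The same procedure applies to any sublist of the coordinates.

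*Proof of Theorem 1(c).* By (b), the set $\mathcal A$ of values of $\alpha$ is open. By (a), $\mathcal P=\Pi(\mathcal A)$ and $\rho\circ\Pi$ is the identity on $\mathcal A$. So $\Pi$ is a smooth embedding of $\mathcal A$, and $\mathcal P=\mathcal N\cap\rho^{-1}(\mathcal A)$ is relatively open in $\mathcal N$. If a polynomial vanishes on $\mathcal P$, its composition with $\Pi$ vanishes on an open set and hence everywhere. The polynomial therefore vanishes on $\mathcal N\subseteq\Pi(\mathbb R^d)$. $\square$

*Proof of Theorem 2.* The models with observed law $P$ are exactly those with $\alpha=\rho(P)$. Their values of $\beta$ form a nonempty open set $B$.

If all $\kappa_j(\alpha)$ vanish, then $\psi$ equals a constant $\lambda$ on a ball in $B$. So $f(\alpha,\cdot)-\lambda f_0(\alpha,\cdot)$ is the zero polynomial, and $\psi=\lambda$ on all of $B$. Otherwise $\nabla_\beta\psi\ne0$ at some point of $B$, and the values of $\psi$ on $B$ contain an open interval. The last claim holds because the zero set of a nonzero polynomial in $\alpha$ is closed and has measure zero. $\square$

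### A.3. Reachability and the game

We use three properties of the hull, for sets that contain $G$.

- **(H1)** If $H(F)\subseteq F'\subseteq F$, then $H(F')=H(F)$.
- **(H2)** The hull is unchanged by deleting a sterile auxiliary member outside $G$, or by passing to a union of connected components that contains $G$. Repeating these steps reduces $F$ to $H(F)$.
- **(H3)** For $m\notin G$, we have $H(F\setminus m)=H(H(F)\setminus m)$.

Property (H1) follows from maximality. For (H2), neither step removes a member of $H(F)$, and a set that admits no further step is its own hull. Property (H3) follows from (H1), since $H(F\setminus m)\subseteq H(F)\setminus m\subseteq F\setminus m$.

**Lemma 3.** *A district $G$ is reachable if and only if the investigator wins for $G$.*

*Proof.* We first show by downward induction that, for $c\in\mathcal W_k$, the set $H_k(c)$ is reachable at every argument that agrees with $c$. For $k=J$ this follows from (R0) and (H2), whose steps are instances of (R1) and (R2).

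Let $c\in\mathcal W_{k-1}$. If $\mu_k(c)\notin H_k(c)$, then $H_{k-1}(c)=H_k(c)$. Otherwise, the plans $c'$ in Definition 3 have $\mu_k(c')=\mu_k(c)$. By Assumption 1, they agree with $c$ on all earlier treatments, as well as on all tracked values. Hence (R1) removes $\mu_k(c)$ from $H_k(c)$. By (H2) and (H3), the result reduces to $H_{k-1}(c)$. Taking $k=0$ shows that a win makes $G$ reachable.

For the converse, let $F^-$ denote the members of $F$ that belong to $V_1,\dots,V_\ell$. We prove the following claim by induction on the derivation.

*If $(F,x)$ is reachable and $G\subseteq F$, then there are $k$ and $c\in\mathcal W_k$ such that $H_k(c)=H(F^-)$ and $c$ agrees with $x$ on the treatment members of $F^-$.*

For (R0), take $k=J$ and the context of the history before $V_\ell$. Rule (R2) does not change $H(F^-)$, by (H2).

Now let (R1) delete $m\notin G$ from $F$. This member cannot be a tracked variable before $V_\ell$, because the value of such a variable is determined by $G$. If $m\notin H(F^-)$, the hull is unchanged and the plan of any premise will do. This covers members after $V_\ell$ and sterile auxiliary members.

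It remains to consider a mechanism $m$ of some $A_j$ that lies in $H(F^-)$. It has an unmeasured parent, so $|S_m|\ge2$. By Lemma 1(a) and Assumption 1, $F$ has no later treatment member, since such a member would determine $x_m$.

For each $a\in S_m$, the hypothesis gives a plan $c^a\in\mathcal W_{k_a}$ with $A_j=a$ and $H_{k_a}(c^a)=H(F^-)$. Necessarily $k_a\ge j$. This hull contains no treatment after $A_j$. So (H1) and Definition 3 give $c^a\in\mathcal W_j$ and $H_j(c^a)=H(F^-)$. As this holds for every $a$, each $c^a$ lies in $\mathcal W_{j-1}$. By (H3), $H_{j-1}(c^a)=H(F^-\setminus m)$. This proves the claim.

For $F=G$, the claim gives $c\in\mathcal W_k$ with $H_k(c)=G$. Since $G$ has no treatment members, $c\in\mathcal W_0$ and $H_0(c)=G$. $\square$

### A.4. Proof of Theorem 3

Lemma 3 shows that (iii) and (iv) are equivalent, and (ii) clearly implies (i).

*(iii) implies (ii).* Consider a sequence of tracked values under $g$ that ends at $V_i$. Its part before $V_i$ extends to a sequence $b$ that leads up to $V_N$. Its probability is a sum, over auxiliary values, of the factor of the members of $M(b)$ up to $V_i$.

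Sum out the members outside $M^\circ(b)$, latest first. By (2), what remains is a sum of products of factors of initial segments of districts. These are identified by Lemma 1(b) and (c).

*(i) implies (iii).* Suppose that a connected component $G$ of $M^\circ(b)$ is not reachable.

*Step 1: no reachable $F\supseteq G$ is contained in $M(h)$ for a history $h$ under $g$.* Suppose otherwise. Then $h$ uses the last member of $G$, so it agrees with $b$ before $V_\ell$. Hence $F^-\subseteq M(b)$. By Lemma 1(b), $F^-$ is reachable with arbitrary auxiliary entries.

The members of $F^-$ outside $M^\circ(b)$ are auxiliary, and none is a parent of a member of $M^\circ(b)$. So (R1) deletes them, latest first. The remaining set has $G$ as a connected component. By (R2), $G$ is reachable, which is a contradiction.

*Step 2: a perturbation that preserves $P$.* Fix a history $h^\circ$ under $g$ that follows $b$ and has $V_N=1$. Start from any model. Apply Lemma 2 to $G$, with $x^\circ$ taken from $h^\circ$ and with small $t\neq0$. Then restore the original value of $\alpha$ by the procedure in the proof of Theorem 1(b), applied to the coordinates in $\alpha$.

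By (4), only sets that contain $G$ ever need a correction. These sets are reachable, so by Step 1 the corrections change no factor $Q_{M(h)}$. The new model has the same observed law, and its risk differs by $t\Gamma$, where
$$
\Gamma=\sum_h\Delta(h)\,Q_{M(h)\setminus G}(h).
$$
The sum runs over the histories under $g$ that use $G$ and end with the event of interest.

*Step 3: $\Gamma\ne0$ for some starting model.* Take kernels that ignore the unmeasured variables. Since $\Gamma$ is continuous in their entries, it suffices to find possibly degenerate kernels with $\Gamma\neq0$. For $m\in M(b)\setminus G$, let
$$
p_m(h^\circ_m\mid x_{\mathrm{pa}(m)})=I(x_{\mathrm{pa}(m)}=h^\circ_{\mathrm{pa}(m)}).
$$

Consider the contribution to $\Gamma$ of the histories that follow $b$ and have $V_N=1$. Sum out the members outside $M^\circ(b)$. We show, backwards in time, that in a nonzero term the parents of each $m\in M^\circ(b)$ agree with $h^\circ$.

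For $m\in G$, this is enforced by $\Delta$. For $m\notin G$, the value $x_m$ agrees with $h^\circ$, either because $m$ is tracked or because its variable is a parent of a later member. The choice of $p_m$ then forces the parents of $m$ to agree. Every auxiliary member of $M^\circ(b)$ is a parent of another member, so only the term at $h^\circ$ remains. The contribution is therefore one.

If the mechanism of $V_N$ along $b$ belongs to $G$, no other history contributes, and $\Gamma=1$. Otherwise, replace the kernel of that mechanism by one that never produces the event. By Assumption 1, this removes exactly the contribution just computed. The two values of $\Gamma$ differ by one, so one of them is nonzero. Hence $\nu_g$ is not identified. $\square$

### A.5. Proofs of the results in Section 5.3

*Proof of Corollary 1.* A plan must match $g$ on the parent components of $G$, using only doses with equal components. This is possible exactly when (i) holds. Each auxiliary member of $H_0$ outside $G$ has a directed path in $H_0$ to a tracked variable or to $G$. Thus, as sets of variables, $H_0\subseteq M^\circ(b)$, and so $H_0=G$.

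Suppose that (ii) holds and $A_k\in H_k$. Switching the value of $A_k$ in a plan changes no mechanism in $H_k$, and therefore gives another plan with the same hull. By downward induction, every $\mathcal W_k$ contains all plans.

Suppose that (ii) fails at $k$. If $A_k$ is a censoring indicator, no plan has $A_k=1$. If it is a dose, the mechanisms in $H_k(c)$ determine its value. In both cases $\mathcal W_{k-1}$ is empty. Theorem 3 completes the proof. $\square$

*Proof of Corollary 2.* A plan must now be uncensored and have constant doses, so a plan $c$ exists exactly when (i) holds. Under (ii), $G$ is a connected component of $E(c)$. It is then reachable, and (3) expresses $Q_G$ and its initial segments as products of the stated conditional laws.

If (ii) fails at $A_k$, then $k>1$ and $\mu_k(c)\in H_k(c)$ for every plan. One value of $A_k$ ends follow-up, so $\mathcal W_{k-1}$ is empty. $\square$

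*Proof of Proposition 1.* We can enumerate the sequences $b$ and the plans in polynomial space. Hulls are computed in polynomial time by (H2). The recursion in Definition 3 has depth at most $N$. By Theorem 3, the problem is in PSPACE.

For hardness, we reduce from the truth of a quantified Boolean formula in $x_1,\dots,x_J$, quantified in this order, whose matrix is a conjunction of nonempty clauses. This problem is PSPACE-complete [23].

Take $J$ doses followed by an outcome $Y$. In the matrix, replace each literal $x_k$ by $A_{D,k}$ and each literal $\neg x_k$ by $1-A_{Y,k}$. Index the mechanism of $Y$ by the resulting truth value. Let one unmeasured variable affect $Y$ and the universally quantified doses.

The strategy $(z_Y,z_D)=(0,1)$ makes every literal true. Its only district is the mechanism indexed by "true", and the plans are the satisfying assignments. We have $\mu_k(c)\in H_k(c)$ exactly when $x_k$ is universal. In that case, two plans have the same $H_k$ exactly when their first $k-1$ doses agree.

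By downward induction, $(a_1,\dots,a_k)$ extends to a member of $\mathcal W_k$ if and only if the remaining quantified formula is true at those values. Also, $H_0(c)=G$ for every plan. So $\nu(0,1)$ is identified if and only if the formula is true. $\square$

### A.6. Proof of Theorem 4

Differentiating $\rho\circ\Pi=\mathrm{id}$ shows that $\dot\Pi$ has rank $d$, so $\mathcal I$ is invertible. By Theorem 1, $\mathcal P$ is a smooth multinomial model with an open parameter set. Its tangent space is spanned by the entries of the score $\nabla_\alpha\log\Pi_h$. The function $\psi(\alpha)$ is smooth, since it equals $f/f_0$ locally with $\beta$ held fixed.

Near $P$, the estimator $\widehat\alpha$ is a smooth function of $\widehat P_n$ that takes the value $\alpha$ at $P$. Its derivative there is
$$
\dot\rho+\mathcal I^{-1}\dot\Pi^\top\Lambda^{-1}(\mathrm{Id}-\dot\Pi\dot\rho)=\mathcal I^{-1}\dot\Pi^\top\Lambda^{-1}.
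$$
By the delta method, $\psi(\widehat\alpha)$ is asymptotically linear with influence function $h\mapsto\nabla\psi^\top\mathcal I^{-1}\nabla_\alpha\log\Pi_h$. This is the efficient influence function, which gives regularity and efficiency [22, Ch. 8].

The vector $\sqrt n\,\Lambda^{-1/2}(\widehat P_n-P)$ converges in law to a standard Gaussian vector on the orthogonal complement of $\sqrt P$. The $d$ columns of $\Lambda^{-1/2}\dot\Pi$ lie in that complement, because the entries of $\Pi$ sum to one.

By the derivative above, replacing $P$ with $\Pi(\widehat\alpha)$ subtracts the orthogonal projection onto those columns, up to $o_p(1)$. The squared norm of the residual therefore converges in law to $\chi^2_{|\Omega|-1-d}$. Estimating the denominators does not change this limit. $\square$
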